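# EMPIRICAL PROJECTIONS BEYOND THE φ-FAMILY

Claude

*Autonomous unpublished manuscript*

**Abstract**

The φ-divergence projection of an empirical measure under $k$ moment constraints converges to a member of the φ-family, provided that this family attains the prescribed moment. We study the other moments in the interior of the feasible set. The moment map is continuous on a compact set, and $\varphi''(x)\asymp x^{-1-1/p}$ at infinity with $p\ge1$, as for empirical likelihood ($p=1$) and the Hellinger distance ($p=2$). A positive mass may then move to the boundary. For mean constraints and a density bounded above and away from zero on an arbitrary convex body, we prove that the projection converges in probability if and only if this mass is zero or its barycenter is an extreme point. Convergence holds for all such densities and all interior means exactly when $k\le p+1$. Under a scaling condition at the boundary, we obtain the limit distribution of the projection from a quadratic program on a Poisson process, and show that the divergence statistic ceases to be asymptotically normal when the scaling exponent reaches 2. For positive continuous densities and a positive boundary mass, the condition holds on smooth positively curved bodies, and on polytopes outside a null set of means.

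*Index Terms* — Empirical likelihood, φ-divergence, misspecification, convex body, Poisson process.

*AMS Classification:* 62G20, 62G32, 60D05.

## 1 Introduction

Empirical likelihood (Owen, 2001) and its variants reweight a sample so that it has prescribed moments. Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from $\mu_0$, let $\Phi$ be a map into $\mathbb R^k$, and let $\varphi$ be convex. Given $y\in\mathbb R^k$, one computes

$$T_n(y)=\min\Big\{\frac1n\sum_{i=1}^n\varphi(nw_i)\ :\ \sum_i w_i=1,\ \sum_i w_i\Phi(X_i)=y\Big\}.\tag{1.1}$$

The optimal measure $\mu_n=\sum_iw_i\delta_{X_i}$ is the *empirical projection*.

Pelletier (2011) identifies its limit by means of the *φ-family*. This consists of the probability measures

$$\varphi^{*\prime}\big(\xi_0+\langle\xi,\Phi\rangle\big)\mu_0\qquad\text{with}\qquad\operatorname{ess\,sup}\big(\xi_0+\langle\xi,\Phi\rangle\big)<\kappa:=\lim_{x\to\infty}\varphi(x)/x,$$

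where $\varphi^*$ is the convex conjugate of $\varphi$. Let $S$ be the set of their $\Phi$-moments. For $y\in S$, his Theorem 5.1 states that $\mu_n$ converges in probability to the member with moment $y$. His Theorem 5.2 gives, under smoothness conditions, a normal limit for $T_n(y)$ when $y\in S$ is not the true moment. Broniatowski and Keziou (2012) obtain normal limits in regular misspecified moment condition models.

When $\kappa$ is finite, $S$ may omit an open set of feasible moments, even for bounded $\Phi$. Problem (1.1) is still solvable there for large $n$. We ask whether its solution converges, and to what.

The population problem is understood. Borwein and Lewis (1993) show that its generalized solutions may have a singular part, carried by the set where the dual constraint is active. The constraints fix the mass $m$ of this part and its $\Phi$-barycenter $b$, but in general they do not fix the part itself. Population theory therefore does not say which solution a sample selects. On the sample side, Schennach (2007) observes that misspecified empirical likelihood with unbounded moment functions puts large weights on a few extreme observations. Ghosh, Chaudhuri and Gangopadhyay (2023) quantify this for one unbounded constraint. Their exceptional weight tends to zero, so it leaves no atom in the weak limit. We know of no earlier result on the selection of a singular part of positive mass.

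We give two answers, for the divergences of Assumption 1 below. First, for mean constraints and a density bounded above and away from zero on any convex body, $\mu_n$ converges in probability exactly when the singular part is unique. Otherwise it almost surely has a continuum of cluster points. This already happens for ordinary empirical likelihood and the uniform law on a cube in $\mathbb R^3$. Second, under a scaling condition at the boundary, we find the limit laws of $\mu_n$ and $T_n(y)$. The singular part then has at most $k$ atoms, and the statistic can converge more slowly than $n^{-1/2}$, with a positive limit.

The first proof uses floating bodies and Macbeath regions, as in Bárány and Larman (1988). The second uses Poisson limits of constraints, an idea from nonregular regression (Smith, 1994; Knight, 2001), and the parabolic scaling known for random polytopes (Calka, Schreiber and Yukich, 2013).

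Section 2 fixes the notation. Section 3 contains the criterion for convergence, and Section 4 the limit distributions. These are specialized to polytopes and smooth bodies in Section 5. An Appendix collects the auxiliary proofs.

## 2 Notation and definitions

Let $\mu_0$ be a probability measure with compact support $\mathcal X\subset\mathbb R^d$. Let $\Phi:\mathcal X\to\mathbb R^k$ be continuous, with $1,\Phi_1,\dots,\Phi_k$ linearly independent. Put $Z=\Phi(X)$ with $X\sim\mu_0$, $Z_i=\Phi(X_i)$, and $K=\operatorname{conv}\Phi(\mathcal X)$. Throughout, $y$ is an interior point of $K$, and measures carry the weak topology.

We write $\tilde z=(1,z)$ and identify an affine function $\ell$ with the vector for which $\ell(z)=\langle\ell,\tilde z\rangle$. A vector $\lambda\tilde z$ with $\lambda>0$ has *mass* $\lambda$ and *barycenter* $z$. The letters $c,C$ denote positive constants, and $\asymp$ means that a ratio lies between two such constants.

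**Assumption 1**

(i) $\varphi$ is convex, lower semicontinuous and infinite on $(-\infty,0)$. It is $\mathcal C^2$ on $(0,\infty)$, with $\varphi''>0$ and $\varphi'(0+)=-\infty$.

(ii) For some $p\ge1$, $\varphi''(x)\asymp x^{-1-1/p}$ on $[1,\infty)$.

Then $\kappa<\infty$. Set $\psi(t)=\varphi^*(\kappa-t)$ and $f=-\psi'$. The function $f$ is a decreasing bijection of $(0,\infty)$, with $\varphi'(f(t))=\kappa-t$. On every bounded interval $(0,t_0]$,

$$f(t)\asymp t^{-p},\qquad |f'(t)|\asymp t^{-p-1}.\tag{2.1}$$

The dual criteria are defined on affine functions by

$$D(\ell)=\ell(y)+\mathbb E\,\psi(\ell(Z)),\qquad D_n(\ell)=\ell(y)+\frac1n\sum_i\psi(\ell(Z_i)).$$

Part (i) of the next statement is essentially due to Borwein and Lewis (1993). Both parts are proved in the Appendix.

**Theorem 2.1** *Let Assumption 1 hold.*

*(i) $D$ has a unique minimizer $\ell_*$. It is the only affine function, nonnegative on $K$, such that*

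$$\tilde y=\mathbb E\big[f(\ell_*(Z))\tilde Z\big]+m\tilde b\quad\text{for some } m\ge0,\ b\in K\text{ with } m\,\ell_*(b)=0.\tag{2.2}$$

*(ii) Almost surely, for large $n$, $D_n$ has a unique minimizer $\ell_n$, the optimal weights are $w_i=f(\ell_n(Z_i))/n$, and $T_n(y)=\kappa-D_n(\ell_n)$. Moreover $\ell_n\to\ell_*$, and every cluster point of $\mu_n$ has the form $\mu_*+\nu$, where*

$$\mu_*=f(\ell_*\circ\Phi)\,\mu_0,\qquad \nu\ge0,\qquad\int(1,\Phi)\,d\nu=m\tilde b .$$

Thus $y\in S$ if and only if $\min_K\ell_*>0$. If $m=0$, then $\mu_n\to\mu_*$ almost surely.

Write $H=\ell_*(Z)$, $H_i=\ell_*(Z_i)$, and let $I(y)=\kappa-D(\ell_*)$ be the population dual value. By (2.2), $\mathbb EH^{-p}<\infty$. Define

$$B(x,t)=\varphi(x)-(\kappa-t)x+\psi(t),$$

which is nonnegative and vanishes at $x=f(t)$. We call $n^{-1}\sum_iB(nw_i,H_i)$ the *cost* of the weights $w_i$. Under the constraints of (1.1), the cost differs from the objective by a term that does not depend on the weights. Its minimum is $\mathcal E_n=D_n(\ell_*)-D_n(\ell_n)$, and

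$$T_n(y)=I(y)-\frac1n\sum_i\big(\psi(H_i)-\mathbb E\psi(H)\big)+\mathcal E_n.\tag{2.3}$$

**Example 2.1** Empirical likelihood has $\varphi(x)=x-1-\log x$, $f(t)=1/t$ and $p=1$. The Hellinger generator $\varphi(x)=2(\sqrt x-1)^2$ has $f(t)=4/t^2$ and $p=2$.

**Example 2.2** Take empirical likelihood, the uniform law on $[0,1]^3$, $\Phi(x)=x$ and $y=(\frac14,\frac14,\frac12)$. Since $\mathbb E(X^{(1)}+X^{(2)})^{-1}=2\log2$, relation (2.2) holds with

$$\ell_*(z)=2(z_1+z_2),\qquad m=1-\log 2,\qquad b=(0,0,\tfrac12).$$

About 31% of the mass moves to an edge of the cube.

## 3 Convergence on a convex body

**Assumption 2** $\mathcal X=K$, $\Phi(x)=x$, and $\mu_0$ has a Lebesgue density on $K$ which is bounded above and away from zero.

No regularity of the boundary of $K$ is required.

**Theorem 3.1** *Let Assumptions 1 and 2 hold.*

*(i) Suppose $m>0$, and write $b=\sum_l\pi_lb_l$ as a convex combination, with positive coefficients, of affinely independent points of $K$. Every neighborhood $\mathcal O$ of*

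$$\mu_*+m\sum_l\pi_l\delta_{b_l}\tag{3.1}$$

*satisfies $\liminf_n\mathbb P(\mu_n\in\mathcal O)>0$. Almost surely, all the measures (3.1) are cluster points of $\mu_n$.*

*(ii) The sequence $\mu_n$ converges in probability if and only if $m=0$ or $b$ is an extreme point of $K$. It then converges almost surely.*

**Proof.** The main task is the first assertion of (i). We construct a deterministic cap of $K$, of probability $O(1/n)$, near which any weights of low cost must put their excess mass. We then prescribe the observations in that region. Two parameters will be chosen, first a small $\varepsilon>0$ and then a large $M\ge1$. The constants $c,C$ depend on neither.

*Step 1: slicing the body.* Define $a_n$ by $\mathbb P(H\le a_n)=1/n$. Let $t_0=\max_K\ell_*$ and $t_j=2^{-j}t_0$, and choose $J$ with $Ma_n\le t_J<2Ma_n$. Partition $K$ into the convex sets

$$K_j=K\cap\{t_j<\ell_*\le t_{j-1}\}\quad(1\le j<J),\qquad K_J=K\cap\{\ell_*\le t_{J-1}\}.$$

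Let $A(t)$ be the volume of the section $K\cap\{\ell_*=t\}$. Taking cones with apex at a maximizer of $\ell_*$ gives $A(t)\ge2^{1-k}A(s)$ for $s\le t\le t_0/2$. Hence

$$\mathbb P(t_j<H\le t_{j-1})\ge\frac{c\,t_j}{na_n},\qquad 1\le j\le J.\tag{3.2}$$

For $j=1$, this uses only that $H$ has a bounded density. In particular, $N_j:=n\mu_0(K_j)\ge cM2^{J-j}$.

Put $\bar f=f(\max(\ell_*,t_J))$, so that $\bar f\asymp t_j^{-p}$ on $K_j$, and set

$$c_j=\int_{K_j}\bar f\,d\mu_0,\qquad P_j=c_j^{-1}\bar f\,\mathbf 1_{K_j}\mu_0,\qquad \hat P_j=c_j^{-1}\bar f\,\mathbf 1_{K_j}\mathbb P_n .$$

Give the affine functions the inner product of $L_2(P_j)$, with norm $\|\cdot\|_j$. By Lemma A.2(i), $\sup_{K_j}|h|\le C\|h\|_j$. Define an operator $W_j$ on this space by

$$\int hh'\,d\hat P_j=\langle h,(\mathrm{Id}+W_j)h'\rangle_j .$$

In an orthonormal basis, its entries are centered and have variance at most $C/N_j$. Fix a small constant $c_0\le1/2$. The event $\Omega_n=\{\max_j\|W_j\|\le c_0\}$ then has probability at least $1-C/M$.

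The errors below will be bounded by multiples of

$$\omega_n=\sum_jt_jc_j\|W_j\|^2+t_J\int_{\{\ell_*\le2t_J\}}f(\ell_*)\,d(\mu_0+\mathbb P_n).$$

For fixed $M$, we have $\mathbb E\omega_n=o(a_n)$. For the second term, this follows from $\mathbb Ef(H)<\infty$. The expectation of the first, divided by $a_n$, is at most $C\sum_{j\le J}t_j^{1-p}/(na_n)$. Each summand tends to zero, because $1/(na_n)\le\mathbb E[H^{-1};H\le a_n]$. By (3.2), the summands are dominated by the summable sequence $Ct_j^{-p}\,\mathbb P(t_j<H\le t_{j-1})$. The claim follows.

*Step 2: a deterministic cap.* Let

$$\beta_n=\int\big(f(\ell_*)-\bar f\big)\tilde z\,d\mu_0 .$$

This vector lies in the cone $\mathcal C=\{\lambda\tilde z:\lambda\ge0,\ z\in K\}$, tends to zero, and satisfies $\langle\ell_*,\beta_n\rangle\le\omega_n$. For $e>0$, let $\mathcal A_n(e)$ be the set of $\zeta\in\mathcal C$ with $\langle\ell_*,\zeta\rangle\le e$ which can be written as

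$$\zeta=m\tilde b+\beta_n-\sum_jc_j\int r_j\,\tilde z\,dP_j,\qquad\|r_j\|_j\le3,\qquad\sum_jt_jc_j\|r_j\|_j^2\le e,\tag{3.3}$$

with affine $r_j$. These sets are compact, convex and increasing in $e$.

Their elements tend uniformly to $m\tilde b$ as $e\to0$ and $n\to\infty$. Indeed, each fixed term of the sum tends to zero, while $\sum_{j>j_0}c_j\le\mathbb E[f(H);H\le t_{j_0}]$. So, for small $e$ and large $n$, their barycenters form a compact convex set $\mathcal B_n(e)\subset K$.

Let $K^{[n]}$ be the set of points $z$ such that every closed half-space containing $z$ has $\mu_0$-measure at least $1/n$. It is compact and convex. Let $e_n$ be the least $e$ for which $\mathcal B_n(e)$ meets $K^{[n]}$. Then

$$e_n\to0,\qquad e_n\ge ma_n/2\quad\text{for large }n.\tag{3.4}$$

For the first claim, fix $e$, take $r_1$ to be a small negative constant, and take all other $r_j$ equal to zero. The resulting barycenter converges to an interior point of $K$, so it eventually lies in $K^{[n]}$. The second claim holds because $\ell_*\ge a_n$ on $K^{[n]}$.

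Choose $\zeta_n=m_n\tilde z_n\in\mathcal A_n(e_n)$ with $z_n\in K^{[n]}$. Next, separate $\mathcal B_n(e_n/2)$ strictly from $K^{[n]}$. This gives an affine function $h_n$, with $\min_Kh_n=0$, such that the cap $K\cap\{h_n\le1\}$ contains the former set and misses the latter. By Lemma A.2(ii) and a homothety centered at a zero of $h_n$ in $K$,

$$\mu_0\{h_n\le1/\varepsilon\}\le C\varepsilon^{-k}/n.\tag{3.5}$$

*Step 3: an event of positive probability.* Let $\tau_l(z)$ be the barycenter of

$$(1-\varepsilon)(m\tilde b_l+\beta_n)+\varepsilon m_n\tilde z .$$

The map $\tau_l$ is a homothety of $K$ into itself whose ratio tends to $\varepsilon$. For large $n$, its image lies within distance $2\varepsilon\operatorname{diam}K$ of $b_l$.

Lemma A.2(iii) provides sets $E_0,\dots,E_k\subset K$, of volume at least $c/n$, such that any choice of one point from each has $z_n$ in its convex hull. Let $\Omega'_n$ be the event that

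- each set $\tau_l(E_i)$ contains an observation, and
- no observation falls in $\{h_n\le1/\varepsilon\}\setminus\bigcup_l\tau_l(K)$.

By (3.5), the probability of the second condition is bounded below. Given that condition, the observations are still i.i.d., and each $\tau_l(E_i)$ has probability at least $c\varepsilon^k/n$. Assign a separate block of $\lfloor n/(k+1)^2\rfloor$ observations to each of these sets. This shows that

$$\liminf_n\mathbb P(\Omega_n')\ge c(\varepsilon)>0,$$

where $c(\varepsilon)$ does not depend on $M$.

*Step 4: the minimal cost is small on $\Omega_n\cap\Omega_n'$.* Let $r_j$ represent $\zeta_n$ in (3.3), and define affine functions $s_j$ by $(\mathrm{Id}+W_j)(1+s_j)=1+\varepsilon r_j$. Then

$$\|s_j\|_j\le2\big(\varepsilon\|r_j\|_j+\|W_j\|\big),$$

so $|s_j|\le1/2$ on $K_j$ if $c_0$ and $\varepsilon$ are small. Give each $Z_i\in K_j$ the preliminary weight $\bar f(Z_i)(1+s_j(Z_i))/n$. By Lemma A.1(i) and (iii), these weights cost at most $C(\varepsilon^2e_n+\omega_n)$.

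By (2.2) and (3.3), their moment vector falls short of $\tilde y$ by exactly

$$(1-\varepsilon)(m\tilde b+\beta_n)+\varepsilon\zeta_n .$$

This vector is a positive combination of the vectors $(1,\tau_l(z_n))$. On $\Omega_n'$, it is therefore a nonnegative combination of the $\tilde Z_i$. Adding that combination makes the weights feasible. By Lemma A.1(iii), the additional cost is at most the value of $\ell_*$ on this vector, which is at most $\varepsilon e_n+\omega_n$. Hence

$$\mathcal E_n\le C(\varepsilon e_n+\omega_n)\quad\text{on }\Omega_n\cap\Omega_n'.\tag{3.6}$$

*Step 5: locating the excess mass.* For the optimal weights, put

$$\hat w_i=\min\big(w_i,\,2\bar f(Z_i)/n\big),\qquad\sigma_n=\sum_i(w_i-\hat w_i)\delta_{Z_i},\qquad\zeta=\int\tilde z\,d\sigma_n .$$

Let $q(Z_i)=n\hat w_i/\bar f(Z_i)-1\in[-1,1]$. Define new affine functions $r_j$ by requiring that

$$\int h(1+r_j)\,dP_j=\int h(1+q)\,d\hat P_j\quad\text{for all affine }h.$$

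Then $\zeta$ satisfies the equation in (3.3), and on $\Omega_n$,

$$\|r_j\|_j\le\|W_j\|+\sqrt2\,\|q\|_{L_2(\hat P_j)}\le3 .$$

Using Lemma A.1(ii) for $j<J$, and $t_Jc_J\le\omega_n$ for $j=J$, we get

$$\sum_jt_jc_j\|r_j\|_j^2\le C(\mathcal E_n+\omega_n).$$

The same lemma gives $\langle\ell_*,\zeta\rangle\le C\mathcal E_n+2\omega_n$, where the last term accounts for the observations with $H_i<t_J$. Thus $\zeta\in\mathcal A_n(C(\mathcal E_n+\omega_n))$.

Now take $\varepsilon$ small, and then $M$ so large that $C/M<c(\varepsilon)/2$. By (3.4), (3.6) and $\omega_n=o_P(a_n)$, the event

$$\Omega_n\cap\Omega_n'\cap\{\zeta\in\mathcal A_n(e_n/2)\}$$

has probability at least $c(\varepsilon)/2-o(1)$. On this event, the barycenter of $\sigma_n$ satisfies $h_n\le1$. Markov's inequality gives $\sigma_n\{h_n>1/\varepsilon\}\le\varepsilon$. By the definition of $\Omega_n'$, the rest of $\sigma_n$ lies within $2\varepsilon\operatorname{diam}K$ of the points $b_l$.

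Since $n\hat w_i\le2f(H_i)$ and $\ell_n\to\ell_*$, we have $\mu_n-\sigma_n\to\mu_*$ almost surely. Hence $\zeta\to m\tilde b$. By affine independence, $m\sum_l\pi_l\delta_{b_l}$ is the only measure on the points $b_l$ with this moment vector. So, if $\varepsilon$ is small enough, $\mu_n\in\mathcal O$ on the above event, up to a set of vanishing probability. This proves the first assertion.

*Step 6: conclusion.* The event $\{\mu_n\in\mathcal O\text{ infinitely often}\}$ has positive probability and is invariant under finite permutations of the sample. By the Hewitt–Savage law, it has probability one. Applying this to a countable base of the topology completes (i).

If $m=0$ or $b$ is extreme, Theorem 2.1(ii) leaves only one possible cluster point. Otherwise $b$ is the midpoint of a segment in $K$, and there are distinct measures (3.1). A limit in probability would be deterministic, again by the Hewitt–Savage law, and this contradicts (i). □

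**Corollary 3.2** *Let Assumption 1 hold. Then $\mu_n$ converges in probability for every $\mu_0$ satisfying Assumption 2 and every interior $y$ if and only if $k\le p+1$.*

**Proof.** If convergence fails, $\ell_*$ vanishes on a segment $\Gamma\subset K$. The set $(1-s)\Gamma+sK$ has volume at least $cs^{k-1}$ for small $s$, so $\mathbb P(H\le t)\ge ct^{k-1}$ for small $t$. Since $\mathbb EH^{-p}<\infty$, we get $k-1>p$.

Conversely, suppose $k-1>p$. Take the uniform law on $[0,1]^k$, $b=(0,\dots,0,\frac12)$ and $\ell_*(z)=\lambda(z_1+\dots+z_{k-1})$. For large $\lambda$, $m=1-\mathbb Ef(H)$ is positive. Then (2.2) defines an interior $y$ at which convergence fails. □

## 4 Limit distributions

We return to a general map $\Phi$ and suppose that $m>0$. Let $F=K\cap\{\ell_*=0\}$ be the *contact face*, and let $r=\dim F$. Decompose $z-b$ into a component $u(z)\in\mathbb R^r$ parallel to $F$ and an orthogonal component $v(z)\in\mathbb R^{k-r}$. Put $U=u(Z)$ and $V=v(Z)$. For a point $\xi=(t,v,x)$ of $[0,\infty)\times\mathbb R^{k-r}\times\mathcal X$, we write $u$ for $u(\Phi(x))$.

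**Assumption 3**

(i) $m>0$, and $|V|^2\le CH$ almost surely.

(ii) For some $\alpha>p$, the measures $a^{-\alpha}\,\mathbb P\big((H/a,V/\sqrt a,X)\in\cdot\,\big)$ converge as $a\downarrow0$, weakly on each set $\{t\le M\}$, to a nonzero measure $\Lambda$.

(iii) If $r\ge1$, the origin is interior to the convex hull of the support of the image of $\Lambda$ under $u$.

Let $\Pi$ be a Poisson process with intensity $\Lambda$, and set

$$Q=\mathbb E\big[\,|f'(H)|\,VV^t\big].$$

This matrix is finite by (2.1) and (i), and it is positive definite. Consider the following program over finitely supported probability measures $\pi$ on the points of $\Pi$:

$$\begin{aligned}\text{Minimize}\quad&\int t\,d\pi+\frac m2\Big(\int v\,d\pi\Big)^tQ^{-1}\Big(\int v\,d\pi\Big)\\ \text{subject to}\quad&\int u\,d\pi=0.\end{aligned}\tag{4.1}$$

**Theorem 4.1** *Let Assumptions 1 and 3 hold. Almost surely, (4.1) has a unique solution $\pi$, which has at most $k$ atoms, and its value $L$ is positive. If $\pi_{\mathcal X}$ denotes the marginal of $\pi$ on $\mathcal X$, then*

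$$\big(\mu_n,\ n^{1/\alpha}\mathcal E_n\big)\xrightarrow{\mathcal D}\big(\mu_*+m\,\pi_{\mathcal X},\ mL\big).$$

*Jointly, the weights $w_i$ in decreasing order converge coordinatewise to the ordered atom sizes of $m\pi$, followed by zeros.*

**Proof.** *Step 1: optimality conditions.* Let $\eta=(g,\theta)$, where $g$ is affine on $\mathbb R^r$ and $\theta\in\mathbb R^{k-r}$, and write $\eta(\xi)=g(u)+\langle\theta,v\rangle$. Suppose that a pair $(\eta,\pi)$ satisfies

$$\eta(\xi)\le t\ \text{ on }\Pi,\qquad\eta(\xi)=t\ \text{ on }\operatorname{supp}\pi,\qquad\int u\,d\pi=0,\qquad m\int v\,d\pi=-Q\theta.\tag{4.2}$$

Completing the square shows that every feasible $\pi'$ has value at least

$$g(0)-\theta^tQ\theta/(2m).\tag{4.3}$$

Equality holds if and only if $\pi'$ is carried by the points where $\eta(\xi)=t$, and $m\int v\,d\pi'=-Q\theta$. So $\pi$ is optimal. It is the only solution if the vectors $(1,u,v)$ of these points are linearly independent.

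This independence holds almost surely, for all $\eta$ at once. By Assumption 3(ii), $\Lambda$ is homogeneous of degree $\alpha$ under the maps $(t,v,x)\mapsto(st,\sqrt s\,v,x)$, and so does not charge $\{t=0\}$. An orbit with $t>0$ meets a set $\{\eta(\xi)=t\}$ at most twice. By Fubini's theorem, every such set is $\Lambda$-null.

If independence failed, one of the points would have $(1,u,v,t)$ in the span of the corresponding vectors of finitely many others. It would then lie in every set $\{\eta'(\xi)=t\}$ containing those others. For fixed values of the others, this confines it to a $\Lambda$-null set. By the multivariate Mecke formula (Last and Penrose, 2017), the event has probability zero.

Finally, $H$ is a nonzero linear function of $V$, and $H/\sqrt a\to0$ on $\{H\le Ma\}$. Under $\Lambda$, therefore, $v$ lies in a hyperplane, and there are at most $k$ independent vectors $(1,u,v)$. The existence of a pair satisfying (4.2) will follow from Step 4.

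*Step 2: the rescaled dual problem.* In this section, let $a_n=n^{-1/\alpha}$. Put

$$\xi_i=(t_i,v_i,X_i)=(H_i/a_n,\ V_i/\sqrt{a_n},\ X_i).$$

On each set $\{t\le M\}$, these points converge in distribution to $\Pi$. Parametrize the affine functions by

$$\ell_\eta(z)=\ell_*(z)-a_ng(u(z))-\sqrt{a_n}\langle\theta,v(z)\rangle,$$

so that $\ell_\eta(Z_i)=a_n(t_i-\eta(\xi_i))$. The concave function $G_n(\eta)=(D_n(\ell_*)-D_n(\ell_\eta))/a_n$ has maximum $\mathcal E_n/a_n$, attained at the point $\eta_n$ corresponding to $\ell_n$.

Given $R$, Assumption 3(i) provides $M=M(R)\ge1$ such that $|\eta(\xi_i)|\le t_i/2$ whenever $|\eta|\le R$ and $t_i>M$. We claim that

$$\nabla G_n(\eta)=(m,0,-Q\theta)-\frac1n\sum_{t_i\le M}f(\ell_\eta(Z_i))\,(1,U_i,v_i)+o_P(1),\tag{4.4}$$

uniformly over those $|\eta|\le R$ for which all $\ell_\eta(Z_i)$ are positive. By (2.2), the exact gradient is

$$(m,0,0)+\mathbb E\big[f(H)(1,U,V/\sqrt{a_n})\big]-\frac1n\sum_if(\ell_\eta(Z_i))(1,U_i,v_i).$$

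For $t_i>M$, we have $f(\ell_\eta(Z_i))\le Cf(H_i)$. Since $f(H)$ is integrable, the law of large numbers yields

$$\frac1n\sum_{t_i\le M}f(H_i)\to0,\qquad\sup_{|\eta|\le R}\frac1n\sum_{t_i>M}\big|f(\ell_\eta(Z_i))-f(H_i)\big|\to0.\tag{4.5}$$

This proves (4.4) for the first $r+1$ coordinates.

For the others, note that $|f(H)V|\le CH^{1/2-p}$ has a finite moment of order $2\alpha/(2\alpha-1)\in(1,2)$, because $\alpha>p$. The Marcinkiewicz–Zygmund law gives

$$\frac1n\sum_if(H_i)V_i-\mathbb E[f(H)V]=o(\sqrt{a_n})\quad\text{almost surely}.$$

The terms with $t_i\le M$ may be removed from this sum, by (4.5) and Assumption 3(i). For $t_i>M$, the mean value theorem gives

$$\big(f(\ell_\eta(Z_i))-f(H_i)\big)v_i=|f'(H_i')|\big(\sqrt{a_n}\,g(U_i)+\langle\theta,V_i\rangle\big)V_i,$$

with $H_i'$ between $H_i$ and $\ell_\eta(Z_i)$. The right side is bounded by $C_RH_i^{-p}$. On each set $\{H_i\ge\delta\}$, it converges uniformly to $|f'(H_i)|V_iV_i^t\theta$. Its average therefore tends to $Q\theta$, uniformly in $\eta$. This proves (4.4).

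By Skorokhod coupling (Kallenberg, 2002), we may realize the samples of different sizes so that the point processes converge almost surely, together with all these remainders for integer $R$. We include the convergences $f(H)\mathbb P_n\to\mu_*$ and $\max_if(H_i)/n\to0$. From now on we argue along one realization.

*Step 3: the sequence $\eta_n$ is bounded.* By Assumption 3(iii), there are finitely many points of $\Pi$ whose $u$-coordinates contain the origin in the interior of their convex hull. If $r=0$, take any one point. For large $n$, the constraints $\eta(\xi_i)\le t_i$ at the corresponding observations imply

$$g(0)+c|\nabla g|\le C(1+|\theta|).$$

Hence there is an integer $R$ such that these constraints and $|\eta|=R$ force $mg(0)-\theta^tQ\theta\le-1$.

Suppose $|\eta_n|>R$, and take $\eta=R\eta_n/|\eta_n|$. By concavity, $\langle\nabla G_n(\eta),\eta\rangle\ge0$. Now evaluate this product by (4.4). The terms of the sum with $\eta(\xi_i)\ge0$ make a nonpositive contribution. The others have $f(\ell_\eta(Z_i))\le f(H_i)$, and contribute $o(1)$ by (4.5). The product is thus at most $-1+o(1)$, a contradiction for large $n$.

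*Step 4: passage to the limit.* From any subsequence, extract one along which $\eta_n$ converges to some $\eta$, and the weights of the finitely many points with $t_i\le M(R)$ converge. By (4.4) and $\nabla G_n(\eta_n)=0$, the limiting weights form a measure $m\pi$ satisfying the last two conditions of (4.2). The first condition follows from $\ell_n(Z_i)>0$. At a limit point with $\eta(\xi)<t$, we have $w_i\le Cf(H_i)/n\to0$, which gives the second.

By Step 1, $\pi$ is the unique solution of (4.1), so it does not depend on the subsequence. Together with (4.5), this proves the assertions on $\mu_n$ and on the ordered weights.

For the value, write

$$G_n(\eta_n)=\int_0^1\langle\nabla G_n(s\eta_n),\eta_n\rangle\,ds .$$

The integrand is nonnegative and nonincreasing in $s$, and its value at $s=0$ is bounded in $n$. For fixed $s<1$, we have $\ell_{s\eta_n}(Z_i)\ge(1-s)H_i$, so the sum in (4.4) tends to zero. The integrand therefore tends to $mg(0)-s\,\theta^tQ\theta$. By bounded convergence and (4.3), $G_n(\eta_n)\to mL$. Lastly, $L>0$ because $t>0$ on $\Pi$. □

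**Theorem 4.2** *Let Assumptions 1 and 3 hold, and let $N$ be a standard normal variable independent of $L$. If $\alpha\le2$, then $\sigma^2=\operatorname{Var}\psi(H)$ is finite. Moreover:*

*(i) if $\alpha<2$, then $\sqrt n\,\big(T_n(y)-I(y)\big)\xrightarrow{\mathcal D}\sigma N$;*

*(ii) if $\alpha=2$, then $\sqrt n\,\big(T_n(y)-I(y)\big)\xrightarrow{\mathcal D}\sigma N+mL$;*

*(iii) if $\alpha>2$, then $n^{1/\alpha}\big(T_n(y)-I(y)\big)\xrightarrow{\mathcal D}mL$.*

*The limits in (ii) and (iii) are not normal.*

**Proof.** Fix $p'\in(p,\alpha)$. By (2.1), $|\psi(H)|\le CH^{1-p'}$. If $\alpha\le2$, then $2(p'-1)<\alpha$, so $\sigma^2<\infty$. If $\alpha>2$, then $\psi(H)$ has a finite moment of order $\alpha/(\alpha-1)\in(1,2)$. The centered average in (2.3) is then $o(n^{-1/\alpha})$, by the Marcinkiewicz–Zygmund law. Statements (i) and (iii) follow from (2.3) and Theorem 4.1.

For (ii), it remains to check asymptotic independence. Fix $M$, and replace each observation with $H_i\le Ma_n$ by an independent draw conditioned on $H>Ma_n$. The new sample is independent of the removed points. The sum $\sum_i\psi(H_i)$ changes by $O_P(1)$ terms, each of size $o_P(\sqrt n)$. Its normal limit is therefore independent of the restriction of $\Pi$ to $\{t\le M\}$, for every $M$.

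The variable $L$ is positive. It is also unbounded, since it is at least the smallest $t$-coordinate in $\Pi$. So it is neither normal nor constant. By Cramér's decomposition theorem, $\sigma N+mL$ is not normal either. □

## 5 Polytopes and smooth bodies

In the next two theorems, Assumptions 1 and 2 hold, and the density $\rho$ of $\mu_0$ is continuous on $K$.

**Theorem 5.1** *Let $K$ be a polytope. Up to a Lebesgue null set, its interior is the disjoint union of $S$ and of nonempty open sets $O_F$, one for each face $F$ of codimension greater than $p$. For $y\in O_F$ and $r=\dim F$, the following statements hold.*

*(i) The contact face is $F$, and Assumption 3 holds with $\alpha=k-r$. Under $\Lambda$ we have $v=0$, and*

$$\Lambda(dt,dx)=\gamma\,\alpha t^{\alpha-1}dt\ \rho(x)\operatorname{vol}_F(dx)$$

*for a constant $\gamma=\gamma(K,\ell_*)>0$.*

*(ii) The solution $\pi$ has exactly $r+1$ atoms $(t_i,x_i)$, and their masses are the barycentric coordinates of $b$. Listed in random order, the atoms have density*

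$$\frac{1}{(r+1)!}\,\mathbf 1\big\{b\in\operatorname{conv}(x_0,\dots,x_r)\big\}\exp\Big(-\gamma\int_Fg_+^\alpha\,\rho\,d\!\operatorname{vol}_F\Big)$$

*with respect to $\Lambda^{\otimes(r+1)}$, where $g$ is the affine function on $F$ with $g(x_i)=t_i$.*

*(iii) The law of $\pi_{\mathcal X}$ depends only on $k$, $F$, $\rho|_F$ and $b$.*

**Proof.** For a proper face $F$, let $\mathcal N_F$ be the set of affine functions that are nonnegative on $K$ and whose zero set in $K$ is $F$. It is a relatively open cone of dimension $k-r$. For $\ell\in\mathcal N_F$, we have $\ell(z)\asymp\operatorname{dist}(z,\operatorname{aff}F)$ on $K$, locally uniformly in $\ell$. Hence $\mathbb Ef(\ell(Z))$ is finite if and only if $k-r>p$.

For such a face, put $m(\ell)=1-\mathbb Ef(\ell(Z))$ and

$$\Psi_F(\ell,b)=\mathbb E\big[f(\ell(Z))Z\big]+m(\ell)\,b,\qquad(\ell,b)\in\mathcal N_F\times F .$$

This map is $\mathcal C^1$, by (2.1) and dominated convergence, and its domain has dimension $k$. Let $O_F$ be the image of the set where $m(\ell)>0$ and $b$ is in the relative interior of $F$. That set is nonempty, since $m(s\ell)\to1$ as $s\to\infty$.

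Each point of $O_F$ is the mean of a probability measure with support $K$, and so is interior to $K$. By Theorem 2.1(i), $\Psi_F$ is injective on the set just described, and the $O_F$ are disjoint from each other and from $S$. By invariance of domain, they are open.

Any remaining interior $y$ equals some $\Psi_F(\ell,b)$ with $m(\ell)=0$ or with $b$ in the relative boundary of $F$. Since $m$ is strictly increasing along rays, these parameters form a null set. So does their image.

For (i), write $z=x+av'$, with $x\in\operatorname{aff}F$ and $v'$ orthogonal to $F$. The Jacobian is $a^{k-r}$. For $x$ in the relative interior of $F$, the condition $z\in K$ becomes, as $a\downarrow0$, the condition that $v'$ lies in the transverse tangent cone of $K$ along $F$. Dominated convergence gives the stated $\Lambda$, where $\gamma$ is the volume of the part of that cone on which $\ell_*(b+v')\le1$. The other two conditions of Assumption 3 hold because $|V|\le CH$ and $b$ is in the relative interior of $F$.

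For (ii), Step 1 of the proof of Theorem 4.1 gives at most $r+1$ atoms. There cannot be fewer, since almost surely $b$ is not in the affine hull of $r$ of the Poisson points. By (4.2), a set of $r+1$ points is the support of $\pi$ exactly when its convex hull contains $b$ and no point of $\Pi$ lies below the graph of $g$. The Mecke formula gives the density.

For (iii), a change of $\gamma$ amounts to rescaling $t$, which leaves $\pi_{\mathcal X}$ unchanged. □

In Example 2.2, we have $r=1$ and $\alpha=2$. Asymptotically, two observations at random positions near the edge share the mass $1-\log2$, and the statistic has the mixed limit of Theorem 4.2(ii).

**Theorem 5.2** *Let $k\ge2$, and let $K$ have a $\mathcal C^2$ boundary of positive curvature. Moments $y$ with $m>0$ exist if and only if $k>2p-1$. For each of them, $\mu_n\to\mu_*+m\delta_b$ almost surely, and Assumption 3 holds with $\alpha=(k+1)/2$. Cases (i), (ii) and (iii) of Theorem 4.2 then correspond to $k=2$, $k=3$ and $k\ge4$.*

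**Proof.** Let $\ell\ne0$ be affine and nonnegative on $K$, and vanish at $b\in\partial K$. Positive curvature gives $|z-b|^2\le C\ell(z)$ on $K$. Write $z=b+\sqrt a\,v+at\mathbf n$, where $v$ is tangent at $b$, and $\mathbf n$ is normal with $\ell(b+\mathbf n)=1$. The Jacobian is $|\mathbf n|a^{(k+1)/2}$. As $a\downarrow0$, the rescaled body tends to a paraboloid $\{t\ge q(v)\}$, with $q$ a positive definite quadratic form.

It follows that $\mathbb P(\ell(Z)\le t)\asymp t^{(k+1)/2}$ for small $t$. So $\mathbb Ef(\ell(Z))$ is finite exactly when $k>2p-1$. In that case, a large multiple of $\ell$ defines, through (2.2), a moment with $m>0$.

For $\ell=\ell_*$, the same change of variables proves Assumption 3, with $\Lambda$ equal to $\rho(b)|\mathbf n|$ times Lebesgue measure on the paraboloid. Since $b$ is extreme, Theorem 3.1 gives the almost sure convergence. □

The last example has a nonlinear moment map, and both the constraint and the quadratic term of (4.1) are present.

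**Example 5.1** Let $X=(X',X'')$ be uniform on the unit sphere of $\mathbb R^j\times\mathbb R^q$, with $j\ge2$ and $q\ge3$. Let $\Phi(x)=xx^t$, viewed in the affine space of symmetric matrices of trace one. Use empirical likelihood, with

$$y=\operatorname{diag}\Big(\frac{1-s}j\,\mathrm{Id}_j,\ \frac sq\,\mathrm{Id}_q\Big),\qquad0<s<\frac{q-2}{j+q-2}.$$

Since $\mathbb E|X''|^{-2}=(j+q-2)/(q-2)$, relation (2.2) holds with

$$H=\frac{|X''|^2}{s},\qquad m=1-s\,\frac{j+q-2}{q-2},\qquad b=\operatorname{diag}(\mathrm{Id}_j/j,\,0).$$

Here $|V|\le C|X''|$. Rescaling $X''$ by $\sqrt a$ gives Assumption 3 with $\alpha=q/2$, and under $\Lambda$ the point $x$ is uniform on the subsphere $\{x''=0\}$. The limit of $\mu_n$ thus has finitely many atoms at random positions on this subsphere. The statistic is asymptotically normal only for $q=3$.

## A Technical lemmas

**Proof of Theorem 2.1.** An affine function that is nonnegative on a fixed ball around $y$ satisfies $\sup_K|\ell|\le C\ell(y)$. Also, Fenchel's inequality gives $\psi(t)\ge-\varepsilon t-C_\varepsilon$ for every $\varepsilon>0$. Hence $D$ is coercive. Almost surely, the $D_n$ are uniformly coercive for large $n$, since the convex hull of the $Z_i$ eventually contains such a ball. Lower semicontinuity and strict convexity give unique minimizers.

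(i) Let $\ell\ge0$ on $K$. Differentiating $D$ at $\ell_*$ in the direction $\ell$ gives, by monotone convergence and with $f(0)=\infty$,

$$\ell(y)-\mathbb E[f(H)\ell(Z)]\ge0 .$$

In particular, $\mathbb Ef(H)\le1$. By duality of cones, $\tilde y-\mathbb E[f(H)\tilde Z]=m\tilde b$ for some $m\ge0$ and $b\in K$. By (2.1), we may also differentiate in the direction $-\ell_*$, which gives $m\ell_*(b)=0$. Conversely, (2.2) and convexity imply $D(\ell)-D(\ell_*)\ge m\ell(b)\ge0$ on the domain of $D$.

(ii) Since $f(0+)=\infty$, the function $\ell_n$ is positive at every $Z_i$. The equation $\nabla D_n(\ell_n)=0$ says that the stated weights are feasible. Fenchel's inequality shows that they are optimal and gives the value.

For $\delta>0$, let $\psi_\delta$ equal $\psi$ on $[\delta,\infty)$, extended to the left by its tangent at $\delta$. It is Lipschitz and increases to $\psi$ as $\delta\downarrow0$. Suppose $\ell_n\to\ell$ along a subsequence. The uniform law of large numbers for $\psi_\delta$, followed by $\delta\downarrow0$, gives $\liminf D_n(\ell_n)\ge D(\ell)$. On the other hand,

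$$\limsup D_n(\ell_n)\le D(\ell_*+\delta)\le D(\ell_*)+\delta .$$

Hence $\ell=\ell_*$. Every cluster point of $\mu_n$ therefore agrees with $\mu_*$ on $\{\ell_*\circ\Phi>0\}$, which carries $\mu_*$. The moments of the remainder are given by (2.2). □

**Lemma A.1** *Let Assumption 1 hold, and fix $t_0>0$. For $0<t\le t'\le t_0$ and $x>0$:*

*(i) $B((1+s)f(t),t)\le Cs^2\,tf(t)$ for $|s|\le1/2$;*

*(ii) $B(x,t)\ge c\,tf(t)\big(\min(x/f(t),2)-1\big)^2+c\,t\,(x-2f(t))_+$;*

*(iii) $B(x,t)\le B(x,t')+t'f(t)$, and $B(x+x',t)\le B(x,t)+tx'$ for $x'\ge0$.*

**Proof.** The function $B(\cdot,t)$ is convex and has minimum zero at $f(t)$. On $[f(t)/2,2f(t)]$, its second derivative is $\varphi''\asymp t/f(t)$. This gives (i) and the first term of (ii). It also shows that the slope is at least $ct$ beyond $2f(t)$, which gives the second term. For (iii), use $\psi(t)-\psi(t')=\int_t^{t'}f\le t'f(t)$ and $\partial_xB=\varphi'(x)-\kappa+t\le t$. □

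**Lemma A.2**

*(i) Let $P$ have a density on a bounded convex subset of $\mathbb R^k$, with ratio of supremum to infimum at most $C_0$. Then $\sup|h|\le C(k,C_0)\|h\|_{L_2(P)}$ on that set, for every affine $h$.*

*Under Assumption 2, and with $K^{[n]}$ as in Section 3:*

*(ii) a closed half-space that misses $K^{[n]}$ has $\mu_0$-measure at most $(k+1)/n$;*

*(iii) for $z\in K^{[n]}$, there are sets $E_0,\dots,E_k\subset K$, each of volume at least $c/n$, such that $z\in\operatorname{conv}(x_0,\dots,x_k)$ whenever $x_i\in E_i$ for all $i$.*

**Proof.** (i) By John's theorem, we may assume that the set lies between concentric balls of radii $1$ and $k$. The claim then follows from the equivalence of norms on the affine functions.

(ii) Rado (1946) shows that a finite measure on $\mathbb R^k$ has a point such that every closed half-space containing it carries at least a fraction $1/(k+1)$ of the mass. Apply this to the restriction of $\mu_0$ to the given half-space. The point lies in that half-space, and it would belong to $K^{[n]}$ if the bound failed.

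(iii) The Macbeath region $K\cap(2z-K)$ has volume at least $c_k$ times the smallest volume of a cap of $K$ containing $z$ (Bárány and Larman, 1988). Its volume is thus at least $c/n$. It is symmetric about $z$, so by John's theorem it contains an ellipsoid centered at $z$ of comparable volume. Map this ellipsoid to the unit ball, and take for the $E_i$ the preimages of small balls around the vertices of a centered regular simplex. □

## References

[1] Bárány, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika*, **Vol. 35**, pp. 274-291.

[2] Borwein, J.M. and Lewis, A.S. (1993). Partially-finite programming in $L_1$ and the existence of maximum entropy estimates. *SIAM Journal on Optimization*, **Vol. 3**, pp. 248-267.

[3] Broniatowski, M. and Keziou, A. (2012). Divergences and duality for estimation and test under moment condition models. *Journal of Statistical Planning and Inference*, **Vol. 142**, pp. 2554-2573.

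[4] Calka, P., Schreiber, T. and Yukich, J.E. (2013). Brownian limits, local limits and variance asymptotics for convex hulls in the ball. *The Annals of Probability*, **Vol. 41**, pp. 50-108.

[5] Ghosh, S., Chaudhuri, S. and Gangopadhyay, U. (2023). Maximum likelihood estimation under constraints: singularities and random critical points. *IEEE Transactions on Information Theory*, **Vol. 69**, pp. 7976-7997. Earlier version: arXiv:1910.01396.

[6] Kallenberg, O. (2002). *Foundations of Modern Probability*, second edition. Springer, New York.

[7] Knight, K. (2001). Limiting distributions of linear programming estimators. *Extremes*, **Vol. 4**, pp. 87-103.

[8] Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

[9] Owen, A.B. (2001). *Empirical Likelihood*. Chapman and Hall.

[10] Pelletier, B. (2011). Inference in φ-families of distributions. *Statistics*, **Vol. 45**, pp. 223-236.

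[11] Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society*, **Vol. 21**, pp. 291-300.

[12] Schennach, S.M. (2007). Point estimation with exponentially tilted empirical likelihood. *The Annals of Statistics*, **Vol. 35**, pp. 634-672.

[13] Smith, R.L. (1994). Nonregular regression. *Biometrika*, **Vol. 81**, pp. 173-183.
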